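\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox}
\usepackage[colorlinks]{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sample-Optimal Hypothesis Selection Below Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em Hypothesis Selection}, a learner knows a class $\Q=\{q_1,\ldots,q_n\}$ of distributions, sees samples from an arbitrary distribution $p$, and must return a distribution $q$ whose total variation distance from $p$ competes with $\opt=\min_i\tv(p,q_i)$. The best known guarantee is $2\cdot\opt+\eps$. Bousquet, Braverman, Efremenko, Kol, and Moran ({\it FOCS '21}) reached it with a nearly optimal number of samples, and two works from 2026 reach it with the optimal number, $O(\log(n/\delta)/\eps^2)$, where $\delta$ is the failure probability.

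We improve the guarantee itself. With $O(\log(n/\delta)/\eps^2)$ samples, our learner achieves
\[\tv(p,q)\le 2\cdot\opt-\opt^2+\eps,\]
and this function of $\opt$ is {\em best possible at every point}. We also obtain optimality {\em class by class}: if a class of densities can be learned with approximation factor $\alpha$ from any finite number of samples, then it can be learned with factor $\alpha$ from $O(\log(n/\delta)/\eps^2)$ samples, with a universal constant. The same holds for all concave guarantees, and a logarithmic number of samples suffices for non-concave ones as well. For every finite class, the best factor is strictly smaller than $2$.
\end{abstract}

\section{Introduction}

{\em Hypothesis selection} asks how well an unknown distribution $p$ can be estimated with the help of a list $\Q=\{q_1,\ldots,q_n\}$ of candidates. We study the {\em agnostic} problem, in which nothing is assumed about $p$ or about the size of its domain $\X$. The learner receives independent samples from $p$ and returns a distribution $q$. Its error $\tv(p,q)$, in total variation distance, is compared with $\opt=\min_i\tv(p,q_i)$.

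The comparison is traditionally made through one number. The class $\Q$ is {\em $\alpha$-learnable with sample complexity $m(n,\eps,\delta)$} if, for all $\eps$ and $\delta$, some learner with that many samples achieves $\tv(p,q)\le\alpha\cdot\opt+\eps$ with probability at least $1-\delta$, whatever $p$ is. We will also consider bounds of the form $\phi(\opt)+\eps$. We call any nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ a {\em guarantee}. Throughout, $n\ge2$ and $\eps,\delta\in(0,1/2)$.

\paragraph{Is $2\cdot\opt$ the right answer?}
Yatracos \cite{Yat85} (see also \cite{DL01}) showed that all classes are $3$-learnable with $O(\log(n/\delta)/\eps^2)$ samples. Bousquet, Kane, and Moran \cite{BKM19} lowered the factor to $2$ with a number of samples polynomial in $n$. Bousquet, Braverman, Efremenko, Kol, and Moran \cite{BBEKM21} then obtained factor $2$ with
\[\tilde O\left(\frac{\log n\cdot\min(\log n,\log(1/\delta))+\log(1/\delta)}{\eps^2}\right)\]
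samples. Most recently, Kale, Shaeiri, and Talwar \cite{KST26} and, independently, Aamand, Aliakbarpour, Chen, Silwal, Stevens, and Zou \cite{AACSSZ26} reduced this to $O(\log(n/\delta)/\eps^2)$. That many samples are needed in the worst case even when $\opt=0$ (see \cite[Section~1.1]{KST26}). Also, for each $\alpha<2$ there is a class that is not $\alpha$-learnable with a number of samples independent of the domain \cite{CDSS14,BKM19}.

This lower bound leaves two questions open. It rules out a smaller slope, but it does not identify the best function of $\opt$; indeed, $2\cdot\opt$ says nothing once $\opt\ge1/2$. It also concerns specially constructed classes. A given class may admit a much better factor, and one would like to know how many samples that factor costs. We answer both questions.

\paragraph{Density estimation.}
An infinite class is often learned by running hypothesis selection on a finite $\eps$-cover of it \cite{DL01}. Refining the cover shrinks the additive error, but it has no effect on the term that comes from misspecification. Our first result lowers that term to $2\cdot\opt-\opt^2$, with a number of samples that is still logarithmic in the size of the cover.

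\subsection{Our Results}

Our first result strengthens the main theorem of \cite{BBEKM21} and the factor-$2$ statistical guarantees of \cite{KST26,AACSSZ26}. All constants hidden by $O(\cdot)$ are universal.

\begin{theorem}\label{thm:main}
For every class $\Q$ of $n$ distributions there is a deterministic learner that uses $O(\log(n/\delta)/\eps^2)$ samples and, for every target $p$, with probability at least $1-\delta$ outputs $q$ such that
\[\tv(p,q)\le 2\cdot\opt-\opt^2+\eps.\]
\end{theorem}

Equivalently, if some hypothesis shares mass $b$ with $p$, then the output shares mass at least $b^2-\eps$ with $p$. The bound is therefore informative for every $\opt<1$. No amount of data improves it.

\begin{theorem}\label{thm:lower}
Let $1\le k<n$ be integers and let $d=k/n$. There is a class of $n$ densities on $[0,1)$ with the following property. For every learner that uses a fixed finite number of samples and every $\gamma>0$, there is a target density $p$ with
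\[\opt=d\qquad\text{and}\qquad\Ex[\tv(p,q)]\ge 2d-d^2-\gamma.\]
\end{theorem}

Since guarantees are monotone, any guarantee that holds for all finite classes is at least $2d-d^2$ at every $d\in[0,1]$. Our next result goes beyond the worst class. It says that whatever a class allows with unlimited data, it already allows with logarithmically many samples.

\begin{theorem}\label{thm:class}
Let $\Q$ be a class of $n$ non-atomic distributions (for example, densities on a Euclidean space), and let $\phi$ be a guarantee. Suppose that some learner, using an arbitrary finite number of samples, satisfies $\Ex[\tv(p,q)]\le\phi(\opt)$ for every $p$. Then there is a deterministic learner that, for every $p$, achieves
\[\tv(p,q)\le\phi(\opt+\eps)+\eps\]
with probability at least $1-\delta$, and whose sample complexity is
\begin{enumerate}
\item[(a)] $O(\log(n/\delta)/\eps^2)$ if $\phi$ is concave;
\item[(b)] $O(\log(n/(\eps\delta))/\eps^3)$ for general $\phi$.
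\end{enumerate}
\end{theorem}

Let $\alpha(\Q)\le 2$ be the infimum of the factors with which $\Q$ is learnable, with no limit on the sample complexity. Since $\opt\le1$, the function $\phi(d)=\alpha(\Q)\cdot d+\eps$ satisfies the assumption of the theorem. Hence {\em every class of $n$ non-atomic distributions is $\alpha(\Q)$-learnable with $O(\log(n/\delta)/\eps^2)$ samples.} Part~(b) applies, for instance, to a step function $\phi$, which expresses the minimax risk over the targets with $\opt\le d$.

Finally, no individual finite class needs the factor $2$.

\begin{theorem}\label{thm:sep}
If the distributions in $\Q$ are at pairwise distance at least $2\rho$, then $\Q$ is $(2-\rho)$-learnable with sample complexity $O(\log(n/\delta)/\eps^2)$.
\end{theorem}

For mutually singular hypotheses this gives the factor $3/2$. That value is optimal, as shown by the class constructed for Theorem~\ref{thm:lower} with $n=2$.

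\subsection{Our Technique}

\subsubsection{The Forecast-and-Response Game}

We cut the domain into finitely many cells, within each of which the hypotheses are nearly proportional. There are far too many cells for their probabilities to be estimated. Our learner therefore plays a game. In each round it announces a {\em forecast} of the cell probabilities, together with a {\em response}, which is a distribution that would meet the desired guarantee if the forecast were correct. One fresh sample is then revealed. We identify a small family of tests such that, if the forecasts pass these tests on average, the average response meets the guarantee. For Theorem~\ref{thm:main} the response is the forecast itself, and the tests compare it with all the {\em shrunken hypotheses} $u\cdot q_i$, $0\le u\le1$.

\subsubsection{Matching an Arbitrary Learner}

The game can be played whenever every forecast has a response. We show that this condition is also necessary: a response to a forecast is obtained by running any successful learner on synthetic samples from that forecast and averaging its output. The condition does not involve a sample size. This is why the sample complexity in Theorem~\ref{thm:class} does not depend on that of the given learner.

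\subsection{Additional Discussion of the Model}

\paragraph{Improper outputs.}
Our learners may return distributions outside $\Q$, and even outside its convex hull. This is unavoidable, since the best worst-case factor is $3$ for members of $\Q$ and $3-2/n$ for mixtures \cite{BKM19,AACS26}.

\paragraph{Atoms.}
Theorems~\ref{thm:main} and~\ref{thm:sep} hold on every measurable space. Theorem~\ref{thm:class} must exclude atoms. On a finite domain every class is $1$-learnable by estimating $p$ outright, while in general this cannot be done with a number of samples independent of $|\X|$.

\paragraph{Running time.}
Our results concern samples and accuracy. Each round of the learner in Theorem~\ref{thm:main} solves an explicit separable concave program over the cells, and the general learner computes a fixed point. We do not claim the near-linear running times that \cite{KST26,AACSSZ26} obtain for the guarantee $2\cdot\opt+\eps$.

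\subsection{Additional Related Work}

The works closest to ours are \cite{KST26,AACSSZ26}. Both run multiplicative weights over the hypotheses, play a pointwise weighted quantile, and update from one sample per round, using tests whose weighted gain is nonpositive by first-order optimality. We use the same scheme. Like \cite{BKM19,BBEKM21}, they finish with the triangle inequality. The new ingredients here are the inequality that replaces this step, the tests that it requires, and the characterization of achievable guarantees by responses. Earlier, \cite{MS08} obtained factor $2$ for two hypotheses.

\paragraph{Forecasting.}
Choosing a forecast by a fixed point theorem so that a weighted family of tests cannot gain is the method of {\em defensive forecasting} \cite{Lev76,VTS05,CKZV10}. Acting optimally on a forecast that only needs to pass loss-related tests is the idea behind loss outcome indistinguishability \cite{GHKRW23}. Our weight update and its second-order analysis are those of \cite{CMS07}.

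\paragraph{Lower bounds.}
The lower bounds of \cite{CDSS14,BKM19,AACS26} hide random holes and spikes at a scale that the sample cannot resolve. We adapt this birthday-type argument to an arbitrary class, in a form that matches our upper bound exactly.

\section{Proof Overview}\label{sec:overview}

\subsection{Going Past the Triangle Inequality}

The factor-$2$ learners cited above look for $q$ with $\tv(q,q_i)\le\tv(p,q_i)+\eps$, at least for the best $i$. This property implies nothing better than $2\cdot\opt$. For example, let $q_i$, $p$, and $q$ be uniform on $[0,1]$, $[d,1+d]$, and $[-d,1-d]$, where $d\le1/2$. Both $p$ and $q$ are at distance $d$ from $q_i$, yet $\tv(p,q)=2d$, because they omit disjoint portions of $q_i$. To do better, the learner has to find out something about {\em which} portion of $q_i$ is present in $p$.

\subsection{Warm-up: Known Cell Probabilities}

Suppose that the hypotheses are uniform within each cell, and that we are told the vector $y$ of cell probabilities of $p$. Let $a(c)$ be the mass that $p$ and the best hypothesis $q_i$ share in cell $c$. Then $a\le\min(y,q_i)$ and $\sum_ca(c)=1-\opt$. An output $z$ that is uniform within cells covers a fraction $\min\{1,z(c)/q_i(c)\}$ of $q_i$ throughout cell $c$. Therefore
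\begin{equation}\label{eq:sketch}
1-\tv(p,z)\ \ge\ \sum_c a(c)\min\Bigl\{1,\frac{z(c)}{q_i(c)}\Bigr\}.
\end{equation}
For $z=y$, the right side is at least $\sum_ca(c)^2/q_i(c)$, which is at least $(1-\opt)^2$ by Cauchy--Schwarz. This is the curve of Theorem~\ref{thm:main}. In general, we call $z$ a response to $y$ if \eqref{eq:sketch} yields the desired guarantee for all possible $i$ and $a$.

Inequality \eqref{eq:sketch} is tight when the shared mass occupies a finely scattered random subset of each cell and the rest of $p$ sits in narrow random spikes. A finite sample from such a target looks like a sample from $y$. So no learner can beat \eqref{eq:sketch}, and this gives the converse statements.

\subsection{Optimal Sample Complexity}

We do not know the cell probabilities. However, for a fixed slope $\lambda$, inequality \eqref{eq:sketch} bounds $\tv(p,z)-\lambda\cdot\tv(p,q_i)$ by a {\em concave} function of them. Using a forecast in their place therefore costs at most one linear term, which a single sample estimates without bias. Multiplicative weights controls these terms for all $i$ together.

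The relevant slope depends on the unknown $\opt$, and trying a grid of slopes would cost an additional $\log(1/\eps)/\eps^2$ samples. We avoid this by writing the test for every slope as an integral, with bounded density, of threshold tests. Only the {\em average} threshold test of each hypothesis then needs to be controlled, and Jensen's inequality does so at no extra cost.

\section{Preliminaries}

\subsection{Notation and Standard Tools}

Write $x_+=\max\{x,0\}$. Inequalities and minima of vectors are taken coordinatewise, $a\cdot b$ is the inner product, and $|a|$ is the sum of the coordinates of $a\ge 0$. For distributions $p$ and $q$, let $p\wedge q$ be the largest measure below both. Its total mass is $1-\tv(p,q)$. Recall that $\tv$ is convex in each argument. Learners are measurable and may be randomized.

We use the following standard facts, as well as the minimax theorem for bi-affine functions on polytopes.
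\begin{itemize}
\item {\em Kakutani's theorem} \cite{Kak41}. A set-valued map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.
\item {\em First-order optimality} \cite[Theorems 23.8 and 27.4]{Roc70}. Suppose that a finite sum of real-valued concave functions on a Euclidean space is maximized over a convex set at $y$. Then the summands have supergradients at $y$ whose sum $H$ satisfies $H\cdot(y'-y)\le0$ for all $y'$ in the set.
\item {\em The Azuma--Hoeffding bound.} Suppose that $Z_t$ lies in an interval of length $\lambda_t$ that is determined by the past, and let $\Ex_t$ denote expectation given the past. For each fixed $\eta>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\sum_{t=1}^m(\Ex_tZ_t-Z_t)\le\frac{\ln(1/\delta)}{\eta}+\frac\eta8\sum_{t=1}^m\lambda_t^2 .
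\end{equation}
This is Hoeffding's lemma followed by Markov's inequality. If all $\lambda_t$ equal a constant $\lambda$, optimizing $\eta$ gives the bound $\lambda\sqrt{m\ln(1/\delta)/2}$.
\end{itemize}

\subsection{Step Classes}

Let $\cC$ be a finite measurable partition of $\X$ into {\em cells}, and let $\mu_c$ be a probability measure on each cell $c$. Let $\Delta$ be the simplex of probability vectors indexed by $\cC$. We identify $y\in\Delta$ with the distribution $\sum_cy(c)\mu_c$. A class $\Q\subseteq\Delta$ is called a {\em step class}. For an arbitrary distribution $p$ on $\X$, let $\bar p\in\Delta$ be its vector of cell probabilities.

\begin{claim}\label{cl:step}
For every class $\Q=\{q_1,\ldots,q_n\}$ and every $\gamma>0$ there is a step class $\Q'=\{q'_1,\ldots,q'_n\}$ with $\tv(q_i,q_i')\le\gamma$ for all $i$. If the $q_i$ are non-atomic, then so are the $\mu_c$.
\end{claim}

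\begin{proof}
Let $\mu=\frac1n\sum_iq_i$, and let $f_i:\X\to[0,n]$ be a density of $q_i$ with respect to $\mu$. Partition $\X$ according to the vector $(\lfloor f_i(x)/\gamma\rfloor)_{i\le n}$, and merge all $\mu$-null cells into a cell of positive measure. Put $\mu_c=\mu(\cdot\mid c)$ and $q_i'=\sum_cq_i(c)\mu_c$. On each cell the density of $q_i'$ is the average of $f_i$, so it is within $\gamma$ of $f_i$ almost everywhere. If all $q_i$ are non-atomic, so is $\mu$.
\end{proof}

When we use this claim, we write $\opt'=\min_i\tv(p,q_i')$. Note that $|\opt'-\opt|\le\gamma$.

\subsection{Responses}

Fix a step class $\Q$. For $z\in\Delta$, define the {\em coverage} of $q_i$ by $z$ as
\[r_i^z(c)=\min\{1,\,z(c)/q_i(c)\},\]
with the convention that $r_i^z(c)=0$ if $q_i(c)=0$. It is continuous and concave in $z$. For $y\in\Delta$, let
\[P_i(y)=\{a\in\R^{\cC}:\ 0\le a\le\min(y,q_i)\}.\]
We say that $z\in\Delta$ is a {\em $\phi$-response} to $y$ if
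\begin{equation}\label{eq:response}
1-a\cdot r_i^z\ \le\ \phi(1-|a|)\qquad\text{for all $i\in[n]$ and all $a\in P_i(y)$.}
\end{equation}
A guarantee $\phi$ is {\em feasible} for $\Q$ if it is continuous and every $y\in\Delta$ has a $\phi$-response.

\section{A Forecasting Game from Hypothesis Selection}\label{sec:game}

In this section $\Q$ is a step class and $\phi$ is feasible for it. The target $p$ remains an arbitrary distribution on $\X$.

A {\em move} is a triple $(y,z,s)$, where $y\in\Delta$, $z$ is a $\phi$-response to $y$, and the numbers $s_i(c)\in[0,1]$ satisfy
\[s_i(c)=1\ \text{ if } y(c)<q_i(c),\qquad s_i(c)=0\ \text{ if } y(c)>q_i(c).\]
Equivalently, $s_i(c)$ is a supergradient of $x\mapsto\min\{x,q_i(c)\}$ at $y(c)$. A move defines two families of tests, indexed by $u\in[0,2]$ and by $\lambda\ge0$:
\[F_{i,u}(c)=s_i(c)\,\one[r_i^z(c)<u],\qquad G_{i,\lambda}(c)=s_i(c)\,(\lambda-r_i^z(c))_+ .\]
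The game is described in Figure~\ref{fig:game}.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf The $(\Q,\phi)$-Forecast-and-Response Game}\end{center}
\begin{enumerate}
\item For $t=1,\ldots,m$:
\begin{enumerate}
\item The player announces a move $(y_t,z_t,s_t)$, with tests $F^t_{i,u}$ and $G^t_{i,\lambda}$.
\item The adversary names a cell $c_t$.
\end{enumerate}
\item The player's {\em loss} is $\max_i\int_0^2S_i(u)_+\,du$, where
\[S_i(u)=\frac1m\sum_{t=1}^m\bigl(F^t_{i,u}(c_t)-F^t_{i,u}\cdot y_t\bigr).\]
\end{enumerate}
\end{tcolorbox}
\caption{The forecast-and-response game.}\label{fig:game}
\end{figure}

\subsection{Reducing Hypothesis Selection to the Game}

A deterministic strategy for the player defines a learner: let $c_t$ be the cell of the $t$-th sample, and output $q=\frac1m\sum_tz_t$. There are finitely many histories, so this learner is measurable.

\begin{lemma}\label{lem:reduction}
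Suppose that $\phi$ is concave and that the strategy has loss at most $\ell$ against every adversary. Let $\xi=\ell+\sqrt{\ln(1/\delta)/(2m)}$. Then $\tv(p,q)\le\phi(\opt+\xi)+\xi$ with probability at least $1-\delta$.
\end{lemma}

The proof rests on the next lemma, which takes the place of the triangle inequality. For $\lambda\ge0$ define
\begin{align}
B_i(\lambda;y,z)&=\max_{a\in P_i(y)}\bigl\{1-a\cdot r_i^z-\lambda(1-|a|)\bigr\}\label{eq:B1}\\
&=1-\lambda+\sum_c(\lambda-r_i^z(c))_+\min\{y(c),q_i(c)\}.\label{eq:B2}
\end{align}
The two expressions agree because the coefficient of $a(c)$ in \eqref{eq:B1} is $\lambda-r_i^z(c)$.

\begin{lemma}\label{lem:key}
For every move $(y,z,s)$, every distribution $p$ on $\X$, every $i$, and every $\lambda\ge0$,
\[\tv(p,z)\ \le\ \lambda\,\tv(p,q_i)+B_i(\lambda;y,z)+G_{i,\lambda}\cdot(\bar p-y).\]
\end{lemma}

\begin{proof}
Write $r=r_i^z$. Let $\nu=p\wedge q_i$ and $a(c)=\nu(c)$. Then $a\in P_i(\bar p)$ and $1-|a|=\tv(p,q_i)$. On cell $c$, the measure $r(c)\nu$ is below $p$. It is also below $r(c)q_i(c)\mu_c\le z(c)\mu_c$. Summing over the cells gives $1-\tv(p,z)\ge a\cdot r$. Hence, by \eqref{eq:B1},
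\[\tv(p,z)-\lambda\,\tv(p,q_i)\le1-a\cdot r-\lambda(1-|a|)\le B_i(\lambda;\bar p,z).\]
Since $s_i(c)$ is a supergradient,
\[\min\{\bar p(c),q_i(c)\}\le\min\{y(c),q_i(c)\}+s_i(c)(\bar p(c)-y(c)).\]
Substituting this into \eqref{eq:B2} gives $B_i(\lambda;\bar p,z)\le B_i(\lambda;y,z)+G_{i,\lambda}\cdot(\bar p-y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Fix $i$ with $\tv(p,q_i)=\opt$. Since $\phi$ is concave and nondecreasing, it has a supporting line at $\opt+\xi>0$. That is, there are $\lambda\ge0$ and $\beta$ such that $\phi(d)\le\lambda d+\beta$ for all $d\ge0$, with equality at $d=\opt+\xi$. None of $i,\lambda,\beta$ depends on the samples.

By \eqref{eq:response} and \eqref{eq:B1}, we have $B_i(\lambda;y_t,z_t)\le\beta$ in every round. Put $Z_t=G^t_{i,\lambda}(c_t)-G^t_{i,\lambda}\cdot y_t$, so that $\Ex_tZ_t=G^t_{i,\lambda}\cdot(\bar p-y_t)$. Lemma~\ref{lem:key} and convexity give
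\begin{equation}\label{eq:avg}
\tv(p,q)\le\lambda\,\opt+\beta+\frac1m\sum_t\Ex_tZ_t .
\end{equation}

Define $\kappa(u)=\one[u\le\lambda]$ for $u\in[0,1]$ and $\kappa(u)=(\lambda-1)_+$ for $u\in(1,2]$. Then $0\le\kappa\le1+\lambda$, and for every $r\in[0,1]$,
\[\int_0^2\kappa(u)\one[r<u]\,du=(\min\{\lambda,1\}-r)_++(\lambda-1)_+=(\lambda-r)_+ .\]
Thus $G^t_{i,\lambda}=\int_0^2\kappa(u)F^t_{i,u}\,du$, and
\[\frac1m\sum_tZ_t=\int_0^2\kappa(u)S_i(u)\,du\le(1+\lambda)\ell .\]
The test $G^t_{i,\lambda}$ takes values in $[0,\lambda]$ and is determined by the past. By the Azuma--Hoeffding bound, with probability at least $1-\delta$,
\[\frac1m\sum_t\Ex_tZ_t\le(1+\lambda)\ell+\lambda\sqrt{\frac{\ln(1/\delta)}{2m}}\le(1+\lambda)\xi .\]
On this event the right side of \eqref{eq:avg} is at most $\lambda(\opt+\xi)+\beta+\xi=\phi(\opt+\xi)+\xi$.
\end{proof}

\subsection{Solution for the Game}

\begin{theorem}\label{thm:game}
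If $m\ge4\ln(n+1)$, then the player has a deterministic strategy whose loss is at most $4\sqrt{\ln(n+1)/m}$ against every adversary.
\end{theorem}

The strategy keeps a weight for each test and makes a move on which the weighted tests cannot gain. The next lemma supplies such a move. Its auxiliary variable $v$ is needed only in Section~\ref{sec:nonconcave}; until then, $V$ is a single point.

\begin{lemma}\label{lem:neutral}
Let $V$ be a nonempty compact convex subset of a Euclidean space. Let $w_{i,c}(z,v)\ge0$ be continuous functions on $\Delta\times V$. Let $\Psi(v;y,z)$ be continuous on $V\times\Delta\times\Delta$ and convex in $v$. Then there are a move $(y,z,s)$ and a minimizer $v\in V$ of $\Psi(\cdot\,;y,z)$ such that the vector $H(c)=\sum_iw_{i,c}(z,v)s_i(c)$ satisfies
\begin{equation}\label{eq:neutral}
H(c)\le H\cdot y\qquad\text{for every cell $c$.}
\end{equation}
\end{lemma}

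\begin{proof}
Let $R(y)$ be the set of $\phi$-responses to $y$. It is nonempty by feasibility, and it is convex because $r_i^z$ is concave in $z$. To see that $R$ has a closed graph, write the elements of $P_i(y)$ as $a(c)=\theta(c)\min\{y(c),q_i(c)\}$ with $\theta\in[0,1]^{\cC}$. For fixed $i$ and $\theta$, both sides of \eqref{eq:response} are continuous in $(y,z)$. So the graph is an intersection of closed sets.

Let
\[J(y';z,v)=\sum_{i,c}w_{i,c}(z,v)\min\{y'(c),q_i(c)\}.\]
This function is continuous, and it is concave in $y'\in\R^{\cC}$. Hence the map
\[(y,z,v)\ \longmapsto\ \operatorname*{argmax}_{y'\in\Delta}J(y';z,v)\ \times\ R(y)\ \times\ \operatorname*{argmin}_{v'\in V}\Psi(v';y,z)\]
on $\Delta\times\Delta\times V$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(y,z,v)$. First-order optimality of $y$ provides supergradients $s_i(c)$ such that $H\cdot(y'-y)\le0$ for all $y'\in\Delta$. Taking $y'$ to be the unit vector of cell $c$ gives \eqref{eq:neutral}.
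\end{proof}

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}{\bf A Strategy for the Player}\end{center}
Set $\eta=\sqrt{\ln(n+1)/m}$, and set $W_i(u)=1$ for all $i\in[n]$ and $u\in[0,2]$. In each round:
\begin{enumerate}
\item Make a move $(y,z,s)$ for which $H=\sum_i\int_0^2W_i(u)F_{i,u}\,du$ satisfies \eqref{eq:neutral}.
\item On seeing the cell $c$, multiply each $W_i(u)$ by $1+\eta\,(F_{i,u}(c)-F_{i,u}\cdot y)$.
\end{enumerate}
\end{tcolorbox}
\caption{The strategy of Theorem~\ref{thm:game}.}\label{fig:strategy}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Use the strategy in Figure~\ref{fig:strategy}. Since $\eta\le1/2$, each $W_i$ remains a positive step function. The required move exists by Lemma~\ref{lem:neutral}, applied with the continuous functions
\[w_{i,c}(z)=\int_{r_i^z(c)}^2W_i(u)\,du .\]
In each round, the total weight $\sum_i\int_0^2W_i(u)\,du$ changes by $\eta(H(c)-H\cdot y)\le0$. So the final weights satisfy $\int_0^2W_i(u)\,du\le2n$ for every $i$.

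For $|x|\le1/2$ we have $\ln(1+x)\ge x-x^2$. Therefore the final weights also satisfy $\ln W_i(u)\ge\eta mS_i(u)-\eta^2m$, which implies
\[S_i(u)_+\le\eta+\frac{\ln(1+W_i(u))}{\eta m}.\]
By Jensen's inequality, $\frac12\int_0^2\ln(1+W_i(u))\,du\le\ln(1+n)$. Hence
\[\int_0^2S_i(u)_+\,du\le2\eta+\frac{2\ln(n+1)}{\eta m}=4\eta.\qedhere\]
\end{proof}

Combining the reduction with this strategy gives the following.

\begin{proposition}\label{prop:concave}
Let $\phi$ be a concave guarantee that is feasible for a step class $\Q$, and let $\gamma\in(0,1)$. There is a deterministic learner that uses $m=\lceil25\gamma^{-2}\ln((n+1)/\delta)\rceil$ samples and, for every $p$, achieves $\tv(p,q)\le\phi(\opt+\gamma)+\gamma$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:game}, Lemma~\ref{lem:reduction} applies with $\xi\le5\sqrt{\ln((n+1)/\delta)/m}\le\gamma$.
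\end{proof}

\section{Going Below Factor Two}

It remains to find feasible guarantees. Let $\phi_0(d)=1-(1-d)_+^2$. This guarantee is concave and $2$-Lipschitz, and it equals $2d-d^2$ on $[0,1]$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{claim}\label{cl:cs}
For every step class, every $y\in\Delta$, and every $a\in P_i(y)$, we have $a\cdot r_i^y\ge|a|^2$. That is, $y$ is a $\phi_0$-response to itself.
\end{claim}

\begin{proof}
Only cells with $q_i(c)>0$ contribute, and on them $r_i^y(c)\ge a(c)/q_i(c)$. By Cauchy--Schwarz,
\[a\cdot r_i^y\ge\sum_{c:\,q_i(c)>0}\frac{a(c)^2}{q_i(c)}\ge\frac{|a|^2}{|q_i|}=|a|^2.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma=\eps/5$, and let $\Q'$ be the step class from Claim~\ref{cl:step}. By Claim~\ref{cl:cs}, $\phi_0$ is feasible for $\Q'$. With probability at least $1-\delta$, the learner of Proposition~\ref{prop:concave} for $\Q'$ has error at most
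\[\phi_0(\opt'+\gamma)+\gamma\le\phi_0(\opt+2\gamma)+\gamma\le2\cdot\opt-\opt^2+5\gamma.\qedhere\]
\end{proof}

\paragraph{An explicit move.}
No fixed point computation is needed in this case. The player may take $z=y$, where $y\in\Delta$ maximizes the weighted overlap with the shrunken hypotheses,
\[\sum_{i,c}\int_0^2W_i(u)\min\bigl\{y(c),\ \min\{u,1\}\,q_i(c)\bigr\}\,du .\]
Indeed, the supergradients of the $(i,c)$ term at $y(c)$ are exactly the numbers $s_i(c)\,w_{i,c}(y)$, with $s_i(c)$ as in the definition of a move. So first-order optimality gives \eqref{eq:neutral}.

\subsection{Proof of Theorem~\ref{thm:sep}}

The term $\opt^2$ already gives the required saving unless the forecast is close to a hypothesis. In that case we move the response slightly toward this hypothesis.

\begin{claim}\label{cl:sep}
If the members of a step class are at pairwise distance at least $2\rho$, then $\phi(d)=(2-\rho)d$ is feasible for it.
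\end{claim}

\begin{proof}
Note that $\rho\le1/2$. Fix $y\in\Delta$, let $q_j$ be a hypothesis nearest to $y$, and put $d_0=\tv(y,q_j)$. For $a\in P_i(y)$, write $b=|a|$ and $d=1-b$. Then $d\ge\tv(y,q_i)\ge d_0$.

If $d_0\ge\rho$, then $z=y$ is a response, because $1-a\cdot r_i^y\le2d-d^2\le(2-\rho)d$ by Claim~\ref{cl:cs}. Otherwise set
\[g=\rho-d_0,\qquad\theta=\frac{g}{1-d_0},\qquad z=(1-\theta)y+\theta q_j .\]
We have $0<\theta\le2g\le1$. Also $b\le1-d_0$, so $\theta b\le g$ and $(1-\theta)b\le1-\rho$.

\paragraph{The case $i=j$.}
By concavity of the coverage and Claim~\ref{cl:cs}, $a\cdot r_j^z\ge(1-\theta)b^2+\theta b$. Hence
\[1-a\cdot r_j^z\le d\,\bigl(1+(1-\theta)b\bigr)\le(2-\rho)d .\]

\paragraph{The case $i\ne j$.}
Here $d\ge\tv(y,q_i)\ge2\rho-d_0=\rho+g$. Let $e=(a-q_j)_+$. Then $0\le e\le a\le q_i$ and $|e|\le|(y-q_j)_+|=d_0$. Since $y\ge a$ and $q_j\ge a-e$, we have $\min(z,q_i)\ge a-\theta e$. Summing over the cells with $q_i(c)>0$,
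\begin{align*}
a\cdot r_i^z&\ge\sum_c\frac{a(c)(a(c)-\theta e(c))}{q_i(c)}
=\sum_c\frac{(a(c)-\theta e(c)/2)^2}{q_i(c)}-\frac{\theta^2}4\sum_c\frac{e(c)^2}{q_i(c)}\\
&\ge\Bigl(b-\frac{\theta|e|}2\Bigr)^2-\frac{\theta^2|e|}{4}\tag{Cauchy--Schwarz, and $e\le q_i$}\\
&\ge b^2-gd_0-g^2=b^2-g\rho .
\end{align*}
Therefore $1-a\cdot r_i^z\le2d-d^2+g\rho\le2d-d(\rho+g)+g\rho\le(2-\rho)d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\gamma=\eps/6$, and let $\Q'$ be the step class from Claim~\ref{cl:step}. Its members are at pairwise distance at least $2\rho'$, where $\rho'=(\rho-\gamma)_+$. By Claim~\ref{cl:sep} and Proposition~\ref{prop:concave}, with probability at least $1-\delta$ the error is at most $(2-\rho')(\opt+2\gamma)+\gamma\le(2-\rho)\opt+6\gamma$.
\end{proof}

\section{A Converse: Responses from Learners}\label{sec:converse}

\subsection{Simulating a Learner on a Forecast}

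The following lemma shows that condition \eqref{eq:response} loses nothing.

\begin{lemma}\label{lem:simulate}
Let $\Q$ be a step class whose measures $\mu_c$ are non-atomic, and let $A$ be a learner that uses $M$ samples. For every $y\in\Delta$ there is $z\in\Delta$ with the following property. For every $i$, every $a\in P_i(y)$, and every $\gamma>0$, there is a target $p$, absolutely continuous with respect to $\sum_c\mu_c$, such that
\[\bar p=y,\qquad\tv(p,q_i)\le1-|a|,\qquad\Ex_{S\sim p^M}\bigl[\tv(p,A(S))\bigr]\ge1-a\cdot r_i^z-\gamma .\]
\end{lemma}

\begin{proof}
Let $z(c)$ be the expected mass that $A(S)$ assigns to cell $c$ when $S\sim y^M$. Fix $i$ and $a\in P_i(y)$. Put $\theta_c=a(c)/q_i(c)\in[0,1]$, with $\theta_c=0$ if $q_i(c)=0$. For a distribution $q$ on $\X$, define
\[\Gamma(q)=\sum_c\theta_c\min\{q(c),q_i(c)\}\in[0,1].\]
The function $\Gamma$ is concave, and $\Gamma(z)=a\cdot r_i^z$.

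\paragraph{A random target.}
Fix a positive integer $N$ and $\zeta\in(0,1)$. Since the $\mu_c$ are non-atomic, there is a measurable $U:\X\to[0,1)$ that is uniformly distributed under each $\mu_c$. Split each cell into $N$ {\em blocks} according to $\lfloor NU(x)\rfloor$. Give each block $L$ an independent uniform shift $\omega_L\in[0,1)$. For $x\in L$, let $U_\omega(x)$ be the fractional part of $NU(x)+\omega_L$. Define
\[T=\bigcup_c\{x\in c:U_\omega(x)<\theta_c\},\qquad K=\{x:U_\omega(x)<\zeta\}.\]
For every $\omega$, the sets $T$ and $K$ occupy fractions $\theta_c$ and $\zeta$ of the $\mu_c$-measure of each block of $c$. For every fixed $x\in c$, we have $\Pr_\omega[x\in T]=\theta_c$ and $\Pr_\omega[x\in K]=\zeta$.

Let $p_\omega$ be the measure whose density on cell $c$, with respect to $\mu_c$, is
\[f_\omega=q_i(c)\,\one_T+\frac{y(c)-a(c)}{\zeta}\,\one_K .\]
Each block of $c$ has $p_\omega$-mass $y(c)/N$. So $p_\omega$ is a distribution with $\bar p_\omega=y$. It dominates the restriction of $q_i$ to $T$, which has mass $|a|$, so $\tv(p_\omega,q_i)\le1-|a|$. Also, $\Ex_\omega f_\omega(x)=y(c)$ for every $x\in c$.

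\paragraph{What the sample reveals.}
Draw $\omega$, then draw $S=(x_1,\ldots,x_M)\sim p_\omega^M$, and let $q=A(S)$. The joint density of $(\omega,S)$ is $\prod_jf_\omega(x_j)$, and $f_\omega(x)$ depends on $\omega$ only through the shift of the block of $x$. This has two consequences.

First, given $S$ and the randomness of $A$, the shift of each block that contains no sample is still uniform.

Second, on sequences that lie in $M$ distinct blocks, the marginal density of $S$ is $\prod_j\Ex_\omega f_\omega(x_j)$, which is the density of $y^M$. Each block has mass at most $1/N$, so the remaining sequences have probability at most $M^2/N$. The law of $S$ is thus within $M^2/N$ of $y^M$ in total variation. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:gamma}
\Ex[\Gamma(q)]\le\Gamma(z)+M^2/N .
\end{equation}

\paragraph{Bounding the shared mass.}
The blocks that contain samples contribute at most $M/N$ to the mass of $p_\omega\wedge q$. Let $L\subseteq c$ be any other block. Outside $K$, the measure $p_\omega$ coincides with the restriction of $q_i$ to $T$. Therefore
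\[(p_\omega\wedge q)(L)\le q(K\cap L)+\min\{q(T\cap L),\ \theta_c\,q_i(L)\}.\]
Condition on $S$ and on the randomness of $A$. Then $q$ is fixed and $\omega_L$ is uniform. By Fubini's theorem and Jensen's inequality, the right side has conditional expectation at most
\[\zeta\,q(L)+\theta_c\min\{q(L),q_i(L)\}.\]
The sum of these quantities over all blocks is at most $\zeta+\Gamma(q)$. Using \eqref{eq:gamma}, we get
\[\Ex[1-\tv(p_\omega,q)]\le a\cdot r_i^z+\zeta+\frac{M+M^2}{N}.\]
Choose $\zeta$ and $N$ so that the last two terms sum to at most $\gamma$. The same bound then holds for at least one fixed $\omega$, and we take $p=p_\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let the cells be $n$ equal subintervals of $[0,1)$, each with its uniform measure, and put $b=1-d$. Let $I_i$ be the union of the $n-k$ cyclically consecutive cells starting at the $i$-th, and let $q_i$ be uniform on $I_i$. Thus $q_i(c)=1/(bn)$ for $c\subseteq I_i$.

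Apply Lemma~\ref{lem:simulate} to the given learner and the uniform vector $y$, obtaining $z$. Every cell lies in exactly $bn$ of the sets $I_i$, so there is an $i$ with $z(I_i)\le b$. Let $a(c)=1/n$ for $c\subseteq I_i$ and $a(c)=0$ otherwise. Then $a\in P_i(y)$, $|a|=b$, and
\[a\cdot r_i^z\le\sum_{c\subseteq I_i}\frac1n\cdot bn\,z(c)=b\,z(I_i)\le b^2 .\]
The lemma gives a density $p$ with $\tv(p,q_i)\le d$ on which the expected error is at least $1-b^2-\gamma=2d-d^2-\gamma$. Finally, $\bar p=y$ implies $\tv(p,q_j)\ge\tv(y,q_j)=d$ for every $j$. Hence $\opt=d$. \qed

\section{Obtaining the Best Guarantee for Every Class}

\subsection{Refining the Strategy for Non-Concave Guarantees}\label{sec:nonconcave}

Without concavity there may be no single slope that serves in all rounds. We therefore let the slopes be chosen together with the move. They can be as large as $1/\gamma$, which accounts for the extra factor in the sample complexity. We do not know whether this factor is necessary.

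\begin{proposition}\label{prop:general}
Let $\phi$ be feasible for a step class $\Q$, and let $\gamma\in(0,1)$. There is a deterministic learner that uses $m=\lceil2\gamma^{-3}\ln(3n/(\gamma\delta))\rceil$ samples and, for every $p$, achieves $\tv(p,q)\le\phi(\opt+3\gamma)+\gamma$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Let $D$ be the set of positive multiples of $\gamma$ that are at most $1+2\gamma$. It has at most $3/\gamma$ elements. Let $\eta=\gamma^2/2$. The learner keeps a weight $W_{i,d}$, initially $1$, for each $(i,d)\in[n]\times D$. In each round it applies Lemma~\ref{lem:neutral} with $v=(\lambda_{i,d})\in V=[0,1/\gamma]^{[n]\times D}$ and
\[w_{i,c}(z,v)=\sum_{d\in D}W_{i,d}\,(\lambda_{i,d}-r_i^z(c))_+,\qquad
\Psi(v;y,z)=\sum_{i,d}\bigl(B_i(\lambda_{i,d};y,z)+\lambda_{i,d}\,d\bigr).\]
The function $\Psi$ is continuous, and convex in $v$, by \eqref{eq:B2}. On seeing the cell $c$ of the next sample, the learner multiplies $W_{i,d}$ by
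\[1+\eta\,\bigl(G_{i,\lambda_{i,d}}(c)-G_{i,\lambda_{i,d}}\cdot y\bigr)\in[\tfrac12,\tfrac32].\]
Here $H=\sum_{i,d}W_{i,d}G_{i,\lambda_{i,d}}$, so by \eqref{eq:neutral} the total weight never exceeds $3n/\gamma$. The output $q$ is the average of the responses $z_t$.

\paragraph{One round.}
Each $\lambda_{i,d}$ minimizes its own term of $\Psi$. By \eqref{eq:B1} and the minimax theorem,
\begin{equation}\label{eq:slope}
B_i(\lambda_{i,d};y,z)+\lambda_{i,d}\,d=\max_{a\in P_i(y)}\Bigl\{1-a\cdot r_i^z-\frac{(1-|a|-d)_+}{\gamma}\Bigr\}\le\phi(d+\gamma).
\end{equation}
For the inequality, use \eqref{eq:response} when $1-|a|\le d+\gamma$, and note that otherwise the expression in braces is negative.

Fix $i$ with $\tv(p,q_i)=\opt$, and fix $d\in D\cap[\opt+\gamma,\opt+2\gamma]$. Let $\lambda_t$ be the value of $\lambda_{i,d}$ in round $t$, and put $Z_t=G^t_{i,\lambda_t}(c_t)-G^t_{i,\lambda_t}\cdot y_t$. Lemma~\ref{lem:key} and \eqref{eq:slope} give
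\begin{equation}\label{eq:drift}
\tv(p,z_t)\le\phi(d+\gamma)+\lambda_t(\opt-d)+\Ex_tZ_t\le\phi(\opt+3\gamma)-\gamma\lambda_t+\Ex_tZ_t .
\end{equation}

\paragraph{All rounds.}
Since $|Z_t|\le\lambda_t$, the bound on the final weight $W_{i,d}$ and the inequality $\ln(1+x)\ge x-x^2$ give
\[\sum_tZ_t\le\frac{\ln(3n/\gamma)}{\eta}+\eta\sum_t\lambda_t^2 .\]
Add \eqref{eq:azuma}, and use $\eta\lambda_t\le\gamma/2$. With probability at least $1-\delta$,
\[\sum_t\Ex_tZ_t\le\frac{\ln(3n/(\gamma\delta))}{\eta}+\frac98\eta\sum_t\lambda_t^2\le\gamma m+\gamma\sum_t\lambda_t .\]
Averaging \eqref{eq:drift} over $t$ and using convexity of $\tv$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

Let $A$ be the given learner, let $\gamma=\eps/6$, and let $\Q'$ be the step class from Claim~\ref{cl:step}. Its measures $\mu_c$ are non-atomic. Define
\[\tilde\phi(d)=\frac1\gamma\int_{\gamma}^{2\gamma}\phi(d+x)\,dx .\]
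This guarantee is continuous, it is concave if $\phi$ is, and it satisfies $\phi(d+\gamma)\le\tilde\phi(d)\le\phi(d+2\gamma)$. In particular, on every target the expected error of $A$ is at most $\phi(\opt)\le\tilde\phi(\opt')$.

\paragraph{Feasibility.}
Fix $y\in\Delta$, and let $z$ be given by Lemma~\ref{lem:simulate} for $\Q'$ and $A$. For every $i$, every $a\in P_i(y)$, and every $\gamma'>0$, the lemma gives a target with $\opt'\le1-|a|$ on which $A$ has expected error at least $1-a\cdot r_i^z-\gamma'$. Hence $1-a\cdot r_i^z-\gamma'\le\tilde\phi(1-|a|)$. Letting $\gamma'\to0$ shows that $z$ is a $\tilde\phi$-response to $y$. So $\tilde\phi$ is feasible for $\Q'$.

\paragraph{The concave case.}
Proposition~\ref{prop:concave}, applied to $\Q'$ and $\tilde\phi$, uses $O(\log(n/\delta)/\eps^2)$ samples. With probability at least $1-\delta$, the error is at most
\[\tilde\phi(\opt'+\gamma)+\gamma\le\phi(\opt+4\gamma)+\gamma\le\phi(\opt+\eps)+\eps .\]

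\paragraph{The general case.}
Proposition~\ref{prop:general}, applied to $\Q'$ and $\tilde\phi$, uses $O(\log(n/(\eps\delta))/\eps^3)$ samples. With probability at least $1-\delta$, the error is at most
\[\tilde\phi(\opt'+3\gamma)+\gamma\le\phi(\opt+6\gamma)+\gamma\le\phi(\opt+\eps)+\eps .\]
This proves both parts of the theorem. \qed

\end{document}
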